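\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\prob}{\mathbb P}
\newcommand{\expec}{\mathbb E}
\newcommand{\ex}{\mathrm e}
\newcommand{\head}[1]{\medskip\noindent\underline{#1}\ }
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}\ }

\title{A Short Proof of the Large Deviations of Bivariate Gaussian Extrema}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give one elementary proof of the tail asymptotics of van der Hofstad and
Honnappa for the component-wise maximum of $n$ i.i.d.\ standard bivariate
Gaussian vectors with any fixed correlation. It covers both of their regimes for
the threshold $a_nu$: the scale $a_n=\sqrt{\log n}$ with both coordinates of $u$
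above $\sqrt2$, and the scales $a_n\gg\sqrt{\log n}$ with both coordinates
positive. The idea is that a union bound is matched by the probability that each
threshold is exceeded exactly once.

In the first regime, the proof also gives sharp asymptotics, and the limiting
conditional probability of two distinct maximizing indices in the critical case.
In the second, it corrects the prefactors printed in the arXiv version of their
paper.
\end{abstract}

\maketitle

\section{Introduction}

Let $Z_i=(Z_i^{(1)},Z_i^{(2)})$, $i\ge1$, be i.i.d.\ centered Gaussian vectors
with unit variances and correlation $\rho\in[-1,1]$, and let $\bar Z_n$ be the
component-wise maximum of the first $n$ of them. With infinite server queues in
mind, van der Hofstad and Honnappa \cite{HH} determined how fast
$\prob(\bar Z_n>a_nu)$ decays, and whether one vector or two are responsible for
this event. This note derives their three theorems from a single inequality.
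Throughout, $u=(u_1,u_2)$ is fixed with $u_1\ge u_2>0$, and
\[
 Q(x)=\frac{x_1^2-2\rho x_1x_2+x_2^2}{1-\rho^2}.
\]
For $\rho=-1$ we set $Q(u)=\infty$, and for $\rho=1$ we never need $Q$.

\head{Case 1: The right scale.}
Let $a_n=\sqrt{\log n}$ and $u_2>\sqrt2$. Theorem~2 of \cite{HH} says that
$a_n^{-2}\log\prob(\bar Z_n>a_nu)$ converges to
\begin{equation}\label{eq:J}
 J(u)=\begin{cases}
 1-\frac12u_1^2 &\text{if } u_2\le\rho u_1,\\[2pt]
 \max\{2-\frac12\|u\|^2,\ 1-\frac12Q(u)\} &\text{if } u_2>\rho u_1.
 \end{cases}
\end{equation}
It also decides between one and two maximizing indices, unless the two entries
of the maximum are equal. This critical case, and sharp asymptotics on this
scale, are left open there. Theorem~\ref{thm:right} below contains their theorem
and settles both questions.

\head{Case 2: Larger scales.}
Let $a_n\gg\sqrt{\log n}$. Theorem~3 of \cite{HH} says that
$-a_n^{-2}\log\prob(\bar Z_n>a_nu)$ converges to
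\begin{equation}\label{eq:I}
 I(u)=\begin{cases}
 \frac12u_1^2 &\text{if } u_2\le\rho u_1,\\[2pt]
 \frac12\min\{\|u\|^2,\ Q(u)\} &\text{if } u_2>\rho u_1,
 \end{cases}
\end{equation}
and their Theorem~4 gives sharp asymptotics and the number of maximizing
indices. These are Theorems~\ref{thm:leading} and~\ref{thm:sharp} below. The
prefactors printed in \cite[Theorem~4]{HH} are incorrect, so we prove that
theorem with corrected ones. Remark~\ref{rem:corr} lists the changes.

\medskip
The proofs in \cite{HH} treat the two cases by different methods. The first uses
Laplace's principle, a constrained quadratic program, and a separate estimate
for the event that some vector exceeds both thresholds. The second uses
inclusion-exclusion over pairs of indices, with an error term that is split into
ten cases and controlled by comparing Gaussian rates. Here all of these steps
are dropped. If a single vector exceeds the first threshold, the second, and
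both with probabilities $p$, $q$ and $r$, then a few lines of counting show that
\[
 \prob(\bar Z_n>a_nu)\sim nr+n(n-1)pq\qquad\text{whenever } n(p+q)\to0.
\]
The relative error is at most $2n(p+q)$, whichever term is larger and whatever
the dependence between the coordinates. It remains only to insert the values of
$p$, $q$ and $r$.

\head{Related Literature.}
The closest work is \cite{HH}, from which we keep the union bound over pairs of
indices and its division into equal and unequal pairs. All statement numbers and
comments refer to its arXiv version; we have not compared the journal version.
Bounding the probability of at least one occurrence from below by that of
exactly one is a standard device. Classifying a sample by the vectors that
attain its maxima is also familiar in extreme value statistics; see
Wadsworth~\cite{Wa}.

The tail of a single Gaussian vector is classical; see Savage~\cite{Sa},
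Hashorva and H\"usler~\cite{HaHu}, and the survey \cite[Section~3.1]{DHR}. We
prove what we need in Lemma~\ref{lem:single}, by a condensed form of the usual
conditioning and rescaling, which also appear in \cite[Section~3]{HH}. A recent
erratum by Honnappa, Pasupathy and Jaiswal \cite{HPJ} quotes the bivariate
right-scale limit from \cite{HH}. It announces a logarithmic extension to higher
dimensions, whose proof is deferred to a separate paper. None of these results
is used below.

\head{Notations and Setting.}
Inequalities between vectors hold in each coordinate, $\|\cdot\|$ is the
Euclidean norm, and $\Phi$ is the standard normal distribution function. We
write $f\sim g$ for $f=(1+o(1))g$, write $f\gg g$ for $f/g\to\infty$, and put
$\ex^{-\infty}=0$. The almost surely unique maximizing indices are $i^\star$ and
$j^\star$, so that $\bar Z_n=(Z^{(1)}_{i^\star},Z^{(2)}_{j^\star})$.

Our normalization loses nothing. For standard deviations $\sigma_1,\sigma_2>0$,
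replace $u$ by $(u_1/\sigma_1,u_2/\sigma_2)$. If then $u_1<u_2$, exchange the
coordinates; this accounts for the region $u_1\le\rho u_2$ in the formulas of
\cite{HH}.

The constants attached to two indices are
\[
 I_2=\tfrac12\|u\|^2,\qquad K_2=\frac1{2\pi u_1u_2}.
\]
Those attached to one index are
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{2.2}
\begin{array}{ll|ccc}
 & & I_1 & b & K_1\\ \hline
 \text{(a)} & u_2<\rho u_1\ \text{ or }\ \rho=1
   & \frac12u_1^2 & 1 & \dfrac1{\sqrt{2\pi}\,u_1}\\
 \text{(b)} & u_2=\rho u_1\ \text{ and }\ \rho<1
   & \frac12u_1^2 & 1 & \dfrac1{2\sqrt{2\pi}\,u_1}\\
 \text{(c)} & u_2>\rho u_1
   & \frac12Q(u) & 2
   & \dfrac{(1-\rho^2)^{3/2}}{2\pi(u_1-\rho u_2)(u_2-\rho u_1)}
\end{array}
\end{equation}
We have $I_1<\infty$ and $K_1>0$ unless $\rho=-1$.

\section{Right Scale Asymptote}

We begin with the only Gaussian computation in the paper.

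\begin{lemma}[Tails of one vector]\label{lem:single}
As $a\to\infty$,
\[
 \prob(Z_1^{(j)}>au_j)\sim\frac{\ex^{-a^2u_j^2/2}}{\sqrt{2\pi}\,au_j}
 \quad(j=1,2),
 \qquad
 \prob(Z_1>au)\sim K_1a^{-b}\ex^{-a^2I_1}.
\]
\end{lemma}

\begin{proof}
For measurable $g\colon\mathbb R\to[0,1]$, possibly depending on $a$, the
substitution $z=au_j+t/a$ gives
\begin{equation}\label{eq:sub}
 \expec\big[g(Z_1^{(j)});\,Z_1^{(j)}>au_j\big]
 =\frac{\ex^{-a^2u_j^2/2}}{\sqrt{2\pi}\,a}
  \int_0^\infty\ex^{-u_jt-t^2/(2a^2)}\,g(au_j+t/a)\,dt.
\end{equation}
The integrand is dominated by $\ex^{-u_jt}$, so $g=1$ yields the first claim.
The joint tail equals $\prob(Z_1^{(1)}>au_1)$ if $\rho=1$ and vanishes if
$\rho=-1$, so assume $|\rho|<1$.

In cases (a) and (b), use \eqref{eq:sub} with $j=1$ and
$g(z)=\prob(Z_1^{(2)}>au_2\mid Z_1^{(1)}=z)$. Then
\[
 g(au_1+t/a)=\Phi\bigg(\frac{a(\rho u_1-u_2)+\rho t/a}{\sqrt{1-\rho^2}}\bigg)
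\]
tends to $1$ in case (a) and to $\frac12$ in case (b), and dominated convergence
gives the claim.

In case (c), both coordinates of
$\lambda=(u_1-\rho u_2,\,u_2-\rho u_1)/(1-\rho^2)$ are positive. Substituting
$z=au+t/a$ in the density $\ex^{-Q(z)/2}/(2\pi\sqrt{1-\rho^2})$ gives
\[
 \prob(Z_1>au)=\frac{\ex^{-a^2Q(u)/2}}{2\pi\sqrt{1-\rho^2}\,a^2}
 \int_{(0,\infty)^2}\ex^{-\lambda\cdot t-Q(t)/(2a^2)}\,dt.
\]
Since $Q\ge0$, the integral tends to $1/(\lambda_1\lambda_2)$ by dominated
convergence.
\end{proof}

The next statement takes us from one vector to $n$ vectors. It holds, with the
same proof, for any i.i.d.\ bivariate sample with continuous marginals.

\begin{proposition}[The union bound is sharp]\label{prop:key}
Let $n\ge2$ and $x\in\mathbb R^2$. Put $E=\{\bar Z_n>x\}$ and
\begin{gather*}
 p=\prob(Z_1^{(1)}>x_1),\qquad q=\prob(Z_1^{(2)}>x_2),\qquad r=\prob(Z_1>x),\\
 m=nr+n(n-1)pq,\qquad \varepsilon=n(p+q).
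\end{gather*}
If $p,q>0$, then
\[
 (1-2\varepsilon)m\le\prob(E)\le m,
 \qquad
 \bigg|\prob(i^\star\ne j^\star\mid E)-\frac{n(n-1)pq}{m}\bigg|\le2\varepsilon.
\]
\end{proposition}

\begin{proof}
On $E$ we have $Z^{(1)}_{i^\star}>x_1$ and $Z^{(2)}_{j^\star}>x_2$. Summing over
the possible values of $(i^\star,j^\star)$ gives
\begin{equation}\label{eq:union}
 \prob(E,\,i^\star=j^\star)\le nr,\qquad
 \prob(E,\,i^\star\ne j^\star)\le n(n-1)pq.
\end{equation}
Hence $\prob(E)\le m$. The other claims are trivial unless
$\varepsilon<\frac12$, which we now assume.

The event $E$ occurs if each threshold is exceeded exactly once. This means that
one vector exceeds both, or two vectors exceed one each, while all the others
exceed neither. With $s=1-p-q+r$, therefore,
\[
 \prob(E)\ge nr\,s^{n-1}+n(n-1)(p-r)(q-r)\,s^{n-2}.
\]
Both powers of $s$ are at least $(1-p-q)^n\ge1-\varepsilon$. Using this, and
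then $(p-r)(q-r)\ge pq-r(p+q)$, we get
\[
 \prob(E)\ge(1-\varepsilon)(m-\varepsilon nr)\ge(1-\varepsilon)^2m
 \ge(1-2\varepsilon)m.
\]

Finally, let $\theta=n(n-1)pq/m$. By \eqref{eq:union} and the two bounds on
$\prob(E)$,
\begin{align*}
 \prob(i^\star\ne j^\star\mid E)
   &\ge\frac{\prob(E)-nr}{m}\ge\theta-2\varepsilon,\\
 \prob(i^\star=j^\star\mid E)
   &\ge\frac{\prob(E)-n(n-1)pq}{m}\ge1-\theta-2\varepsilon.
\end{align*}
The left-hand sides add up to one, which proves the last claim.
\end{proof}

Combining the two statements gives one formula for both scales.

\begin{corollary}[Same index plus different indices]\label{cor:two}
Suppose that $a_nu_2\ge\sqrt{2\log n}$ for all large $n$, and put
\[
 S_n=K_1\,n\,a_n^{-b}\,\ex^{-a_n^2I_1},\qquad
 D_n=K_2\,n^2a_n^{-2}\,\ex^{-a_n^2I_2}.
\]
Then
\[
 \prob(\bar Z_n>a_nu)\sim S_n+D_n,\qquad
 \prob(i^\star\ne j^\star\mid\bar Z_n>a_nu)=\frac{D_n}{S_n+D_n}+o(1).
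\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:key} with $x=a_nu$. By Lemma~\ref{lem:single}, we
have $nr\sim S_n$ and $n(n-1)pq\sim D_n$, while
$\varepsilon\le2nq=O(1/a_n)\to0$.
\end{proof}

The right-scale theorem can now be read off.

\begin{theorem}[Asymptotics on the right scale]\label{thm:right}
Let $a_n=\sqrt{\log n}$, $u_1\ge u_2>\sqrt2$ and $\rho\in[-1,1]$. With
$J_1=1-I_1$ and $J_2=2-I_2$,
\begin{equation}\label{eq:right}
 \prob(\bar Z_n>a_nu)\sim
 K_1\frac{n^{J_1}}{(\log n)^{b/2}}+K_2\frac{n^{J_2}}{\log n}.
\end{equation}
In particular, $a_n^{-2}\log\prob(\bar Z_n>a_nu)\to J(u)$, with $J$ as in
\eqref{eq:J}. Moreover,
\begin{equation}\label{eq:right-ind}
 \lim_{n\to\infty}\prob(i^\star\ne j^\star\mid\bar Z_n>a_nu)=
 \begin{cases}
 1&\text{if }J_2>J_1,\\
 0&\text{if }J_2<J_1,\\
 K_2/(K_1+K_2)&\text{if }J_2=J_1.
 \end{cases}
\end{equation}
\end{theorem}

\begin{proof}
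Corollary~\ref{cor:two} applies. Since $\ex^{a_n^2}=n$, the two terms in
\eqref{eq:right} are $S_n$ and $D_n$. This proves \eqref{eq:right} and the first
two lines of \eqref{eq:right-ind}, and shows that the logarithmic limit is
$\max\{J_1,J_2\}$. If $u_2\le\rho u_1$, then $J_2-J_1=1-\frac12u_2^2<0$. Hence
$\max\{J_1,J_2\}=J(u)$ in all cases, and $J_1=J_2$ is possible only in case (c).
There $b=2$, so $J_1=J_2$ implies $S_n/D_n=K_1/K_2$.
\end{proof}

\begin{remark}[The critical case occurs]
Let $0<\rho<1$ and $u_1=u_2=\sqrt{1+1/\rho}$. Then $J_1=J_2=1-1/\rho$, and the
limit in \eqref{eq:right-ind} is
$\sqrt{1-\rho}\big/\big(\sqrt{1-\rho}+(1+\rho)^{3/2}\big)$.
\end{remark}

\section{Large-scale Asymptote}

When $a_n\gg\sqrt{\log n}$, one of the two terms in Corollary~\ref{cor:two} is
always negligible. This gives the remaining two theorems.

\begin{theorem}[Logarithmic asymptotics on larger scales]\label{thm:leading}
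Let $a_n\gg\sqrt{\log n}$, $u_1\ge u_2>0$ and $\rho\in[-1,1]$. With $I$ as in
\eqref{eq:I},
\[
 \lim_{n\to\infty}a_n^{-2}\log\prob(\bar Z_n>a_nu)=-I(u).
\]
\end{theorem}

\begin{theorem}[Sharp asymptotics on larger scales]\label{thm:sharp}
Under the assumptions of Theorem~\ref{thm:leading}, and with $b$ and $K_1$ as in
\eqref{eq:table},
\begin{equation}\label{eq:sharp}
 \lim_{n\to\infty}a_n^b\,n^{-c}\,\ex^{a_n^2I(u)}\,\prob(\bar Z_n>a_nu)=K,
 \qquad
 (c,K)=\begin{cases}
 (2,K_2)&\text{if }I(u)=\frac12\|u\|^2,\\[2pt]
 (1,K_1)&\text{if }I(u)<\frac12\|u\|^2.
 \end{cases}
\end{equation}
Moreover, $\prob(i^\star\ne j^\star\mid\bar Z_n>a_nu)$ tends to $1$ if
$I(u)=\frac12\|u\|^2$, and to $0$ otherwise.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:leading} and~\ref{thm:sharp}]
In cases (a) and (b) we have $I_1<I_2$. Hence $I(u)=\min\{I_1,I_2\}$ in all
cases.

\step{One index.}
If $I_1<I_2$, then $K_1>0$. Since $b\le2$ and $a_n^2\gg\log n$,
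\[
 D_n/S_n=O\big(n\,\ex^{-a_n^2(I_2-I_1)}\big)\to0.
\]

\step{Two indices.}
If $I_1\ge I_2$, then we are in case (c). Thus $b=2$ and
\[
 S_n/D_n\le K_1/(K_2n)\to0.
\]

In both situations Corollary~\ref{cor:two} gives Theorem~\ref{thm:sharp}, with
$K>0$. Taking logarithms in \eqref{eq:sharp} gives Theorem~\ref{thm:leading},
because $\log n$ and $\log a_n$ are $o(a_n^2)$.
\end{proof}

\begin{remark}[Comparison with the printed prefactors]\label{rem:corr}
Theorem~\ref{thm:sharp} has the same hypotheses, rate and conclusion about the
indices as \cite[Theorem~4]{HH}. The prefactors differ as follows. Here $p$ and
$q$ are the marginal tails at $a_nu$.
\begin{enumerate}
\item[(i)] The normalization is printed with $n^c$ in place of $n^{-c}$, and
$K_2$ is halved when $u_1=u_2$. Both can be tested at $\rho=0$, where the
probability is exactly $(1-(1-p)^n)(1-(1-q)^n)\sim n^2pq$. The halving comes
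from identifying the exceedance events for the index pairs $(i,j)$ and $(j,i)$,
which are different events even when the thresholds agree.
\item[(ii)] In cases (a) and (b), $K_1$ is printed with $2\pi$ in place of
$\sqrt{2\pi}$, and the degenerate case $\rho=1$, $u_1=u_2$ is grouped with (b).
Both can be tested at $\rho=1$, where the probability is exactly
$1-(1-p)^n\sim np$.
\item[(iii)] When $u_2=\rho u_1$, the printed exponent is $b=2$ in place of
$b=1$. In case (c), the printed numerator of $K_1$ is $1-\rho^2$ in place of
$(1-\rho^2)^{3/2}$. Both values are fixed by the tail of a single vector,
computed in Lemma~\ref{lem:single}.
\end{enumerate}
\end{remark}

\end{document}
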